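# A Short Convergence Proof for the Snapshot-based Incremental Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Snapshot-based Incremental Gradient (SIG) method is a deterministic form of SVRG. Xie, Qian, Shen and Zhang proved that it converges linearly on a strongly convex sum of smooth, possibly non-convex components, in any component order. We give a shorter proof that keeps their assumptions, step-size range and rate. It applies strong convexity at both endpoints of an epoch and bounds the two resulting errors together by the length of the path between them. The proof needs no comparison with gradient descent, no coercivity inequality and no auxiliary lemma.

## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathbb R^d}F(w)=\frac1N\sum_{i=1}^N f_i(w), \tag{1}$$

in which the components $f_i$ are smooth and only their average $F$ is required to be strongly convex.

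The SIG method of [Xie et al., 2018] uses the SVRG direction [Johnson and Zhang, 2013] and visits each component once per epoch. The main theorem of that paper states that every epoch contracts the squared distance to the minimizer. Its proof writes an epoch as one Gradient Descent (GD) step plus an error, which is the standard approach to incremental methods [Bertsekas, 2011, Emmanouilidis, 2027].

Later analyses change the assumptions or the algorithm. The closest is [Malinovsky et al., 2021, Theorem 5], which treats the same method and allows larger steps on ill-conditioned problems, but assumes that every component is convex. [Medyakov et al., 2025] bound the objective gap for a variant without full gradients. [Zhu et al., 2026] give a short Lyapunov analysis of methods that store past gradients. These results have better dependence on the condition number, but none of them contains the theorem of [Xie et al., 2018]. The original proof is the simplest earlier proof of that theorem known to us.

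Our contributions are the following.

- We prove the full theorem directly from its two assumptions, using only the triangle and Cauchy–Schwarz inequalities. Table 1 lists the steps that are removed.
- We show that the same argument covers components with different Lipschitz constants, and vector fields that are not gradients.

Table 1: Ingredients of the two proofs

| Ingredient | [Xie et al., 2018] | This paper |
|---|---|---|
| Splitting an epoch into a GD step and an error | Yes | No |
| Coercivity inequality for smooth strongly convex functions | Yes (cited) | No |
| Contraction estimate for GD | Yes | No |
| Control of motion within an epoch | Separate lemma, proved in an appendix | One linear inequality |

## 2 Assumptions and Notations

We use the Euclidean inner product and norm, and the two assumptions of [Xie et al., 2018].

**Assumption 1.** *For all $i$ and all $u,v\in\mathbb R^d$,*

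$$\|\nabla f_i(u)-\nabla f_i(v)\|\le L\|u-v\|. \tag{2}$$

**Assumption 2.** *There is $\mu>0$ such that, for all $u,v\in\mathbb R^d$,*

$$\langle\nabla F(u)-\nabla F(v),u-v\rangle\ge\mu\|u-v\|^2. \tag{3}$$

Averaging (2) shows that $\nabla F$ is $L$-Lipschitz, so $\mu\le L$. We write $w^*$ for the minimizer of $F$, which satisfies $\nabla F(w^*)=0$.

## 3 Preliminary

### 3.1 Snapshot-based Incremental Gradient Algorithm

Fix a step size $\eta>0$. In epoch $s$, let $i_0,\dots,i_{N-1}$ be any ordering of $\{1,\dots,N\}$, possibly depending on $s$. For $t=0,\dots,N-1$, SIG computes

$$w_{t+1}^s=w_t^s-\eta\big(\nabla f_{i_t}(w_t^s)-\nabla f_{i_t}(w_0^s)+\nabla F(w_0^s)\big), \tag{4}$$

and then sets $w_0^{s+1}=w_N^s$. Each index occurs once, so the terms evaluated at $w_0^s$ cancel when (4) is summed over $t$. As [Xie et al., 2018] observe, this leaves

$$w_0^s-w_N^s=\eta\sum_{t=0}^{N-1}\nabla f_{i_t}(w_t^s). \tag{5}$$

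### 3.2 One Endpoint versus Two

To use strong convexity in (5), we must evaluate all the gradients at a common point. The original proof chooses the first point of the epoch. It then needs a contraction estimate for the resulting GD step, which it derives from a coercivity inequality [Bubeck, 2014, Lemma 3.5]. It also needs a lemma that bounds the accumulated error by half of the gain from that step.

We use both the first and the last point, through the identity $\|x\|^2-\|y\|^2=\langle x-y,x+y\rangle$. This identity has no quadratic remainder to control. Strong convexity is applied twice, while the two errors together cost only one path length. A crude bound on that length is therefore enough.

The individual devices are known. The identity is the usual energy identity for trapezoidal time stepping. Bounding gradient errors by sums of step lengths is standard [Gürbüzbalaban et al., 2017, Zhu et al., 2026]. Comparison with the last point of an epoch appears in the forward per-epoch deviation of [Mishchenko et al., 2020]. Our contribution is their combination in (10) below, which we have not seen elsewhere.

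## 4 Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\eta\le\mu/(2L^2N)$. Then, for every epoch and every ordering,*

$$\|w_0^{s+1}-w^*\|^2\le\frac{\|w_0^s-w^*\|^2}{1+\eta\mu N}\le\alpha\|w_0^s-w^*\|^2,\qquad \alpha=1-\tfrac12\eta\mu N. \tag{6}$$

**Remark 1.** The bound with $\alpha$ is Theorem 1 of [Xie et al., 2018]. No component is assumed convex. The bound is deterministic, so it covers cyclic order and every realization of random reshuffling.

*Proof.* Translate so that $w^*=0$, and drop the superscript $s$. Put

$$x=w_0,\qquad y=w_N,\qquad R=\max\{\|x\|,\|y\|\},\qquad \ell=\sum_{t=0}^{N-1}\|w_{t+1}-w_t\|.$$

Each $w_t$ lies on a path of length $\ell$ from $x$ to $y$, so

$$\|w_t-x\|+\|w_t-y\|\le\ell. \tag{7}$$

By (4) and (2), step $t$ has length at most $\eta L(\|w_t-x\|+\|x\|)\le\eta L(\ell+R)$. Summing over $t$ gives

$$\ell\le\eta NL(\ell+R)\le\frac{\ell}{2}+\frac{\mu R}{2L},\qquad\text{that is,}\qquad L\ell\le\mu R. \tag{8}$$

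For either endpoint $z\in\{x,y\}$, Cauchy–Schwarz and (2) give

$$\langle\nabla f_{i_t}(w_t),z\rangle\ge\langle\nabla f_{i_t}(z),z\rangle-LR\|w_t-z\|. \tag{9}$$

Hence

$$
\begin{aligned}
\|x\|^2-\|y\|^2
&=\eta\sum_{t=0}^{N-1}\langle\nabla f_{i_t}(w_t),x+y\rangle &&\text{by (5)}\\
&\ge\eta N\big(\langle\nabla F(x),x\rangle+\langle\nabla F(y),y\rangle-LR\ell\big)&&\text{by (9), (7)}\\
&\ge\eta\mu N\big(\|x\|^2+\|y\|^2-R^2\big)&&\text{by (3), (8)}\\
&=\eta\mu N\min\{\|x\|^2,\|y\|^2\}.
\end{aligned}\tag{10}
$$

The last expression is nonnegative, so $\|y\|\le\|x\|$ and the minimum is $\|y\|^2$. This proves the first inequality in (6). The second holds because $\eta\mu N\le\frac12$ and $1/(1+q)\le1-q/2$ for $0\le q\le1$. □

## 5 Discussion

The proof above is complete as it stands. We close with two further consequences of the argument.

**Weaker assumptions.** Replace each $\nabla f_i$ by an $L_i$-Lipschitz map $A_i:\mathbb R^d\to\mathbb R^d$, and set $A=\frac1N\sum_iA_i$ and $L=\frac1N\sum_iL_i$. Assume only that

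$$A(w^*)=0,\qquad\langle A(w),w-w^*\rangle\ge\mu\|w-w^*\|^2\quad\text{for all }w.$$

Then Theorem 1 still holds. Indeed, $A$ is $L$-Lipschitz and $\mu\le L$. Step $t$ has length at most $\eta(L_{i_t}\ell+LR)$, and (9) holds with $L_{i_t}$ in place of $L$. After summation over $t$, both (8) and (10) are unchanged.

The GD estimate in the original proof, $\|w-h\nabla F(w)-w^*\|\le(1-h\mu)\|w-w^*\|$ with $h=\eta N$, is false in this generality. Take $A(w)=\mu w+Jw$, where $J$ rotates the plane by a right angle. Then $\|w-hA(w)\|^2=\big((1-h\mu)^2+h^2\big)\|w\|^2$. So our proof does not use that estimate even implicitly.

**A sharper constant.** Although [Xie et al., 2018] state the factor $\alpha$, their intermediate inequalities (14) and (15) yield $\alpha^2$. Our argument also gives $\alpha^2$ if the path length is bounded more carefully.

Let $\ell_t$ be the length of the first $t$ steps. The step bound in the proof gives $\ell_{t+1}+R\le(1+\eta L)(\ell_t+R)$. Since $\eta LN\le\frac12$,

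$$\ell\le(e^{\eta LN}-1)R\le\tfrac43\eta LNR,\qquad\text{so}\qquad L\ell\le\tfrac23\mu R.$$

Use this in place of (8) in (10), where we now know that $R=\|x\|$. With $q=\eta\mu N\le\frac12$, we obtain

$$(1+q)\|y\|^2\le\big(1-\tfrac q3\big)\|x\|^2.$$

Finally, $(1+q)\alpha^2=1-\frac14q^2(3-q)\ge1-\frac5{16}q\ge1-\frac q3$, and therefore $\|y\|^2\le\alpha^2\|x\|^2$.
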